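\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\atk}{AT$_k$\xspace}
\newcommand{\AT}{\mathrm{AT}_k}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Md}{\mathrm{Mid}}
\newcommand{\Hi}{\mathrm{Hi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}

\title{Unsupervised Learning with Average Top-$k$ Loss:\\
a $(3+\eps)$-Approximation for Ordered Median Clustering\\
and the Approximation Threshold of PCA at Fixed $k/n$}
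\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{average top-$k$} (\atk) loss of Fan, Lyu, Ying and Hu scores a model by the mean of its $k$ largest losses on $n$ data points. We study how well it can be minimized in polynomial time in two unsupervised problems. For clustering in a metric space, with centers taken from a given finite set, we give a deterministic $(3+\eps)$-approximation that uses no extra centers. It applies to every $k$ and to every nonnegative mixture of \atk losses (the ordered median problem), and it gives $3^p+\eps$ for $p$-th powers of distances. The best earlier factor that we know of is $5+\eps$, and any constant below $3$ is NP-hard when $k\le n/e$. For principal component analysis, with squared distances to a linear subspace of any prescribed dimension, we give a randomized $(1+\eps)\gamma(k/n)$-approximation. Here $\gamma(\nu)$ is the mean of the upper $\nu$-tail of a squared standard Gaussian. For every fixed rational ratio $k/n=\nu<1$, any constant below $\gamma(\nu)$ is NP-hard when the dimensions are part of the input. Running times are polynomial for fixed $\eps$ and $p$.
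\end{abstract}

\section{Introduction}

An unsupervised learner summarizes data $x_1,\dots,x_n$ by a simple model. Each point incurs an \emph{individual loss} $\ell_i\ge0$, which measures how badly the model represents it, and an \emph{aggregate loss} turns the vector $\ell=(\ell_1,\dots,\ell_n)$ into one objective. We consider two standard models:
\begin{itemize}
\item \emph{clustering}: the data and a finite set $F$ of candidate centers lie in a metric space, the model is a set $S\subseteq F$ of at most $m$ centers, and $\ell_i=\dist(x_i,S)^p$ for a fixed integer $p\ge1$;
\item \emph{principal component analysis} (PCA): the data lie in $\R^d$, the model is a linear subspace of prescribed dimension, and $\ell_i$ is the squared distance from $x_i$ to it.
\end{itemize}
Averaging the losses allows the model to neglect a small sub-population, while taking their maximum lets one point dictate the result. Write $\ell_{[1]}\ge\dots\ge\ell_{[n]}$ for the sorted losses. Fan, Lyu, Ying and Hu \cite{fan} advocated the \atk loss as a compromise. We also consider its nonnegative mixtures, the \emph{ordered losses}:
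\begin{equation}\label{eq:def}
\AT(\ell)=\frac1k\sum_{j=1}^k\ell_{[j]},\qquad
\cL_w(\ell)=\sum_{j=1}^n w_j\ell_{[j]}\quad(w_1\ge\dots\ge w_n\ge0,\ w_1>0).
\end{equation}

Fan et al.\ treated supervised learning, where convex individual losses make the whole problem convex. They named unsupervised learning, and clustering in particular, as a direction for further work. There the set of models is not convex, so the first question is computational: how close to the minimum can an efficient algorithm get?

For clustering with $p=1$, this question is older than the name \atk. The two objectives in \eqref{eq:def} are known as the centrum and ordered median problems. Their approximation factors fell from $O(\log n)$ \cite{tamir,aouad} to constants \cite{bss,cs18} and then to $5+\eps$ \cite{cs19}, against a lower bound of $3$ \cite{hs}. For PCA, the case $k=n$ is solved by an eigendecomposition, and the case $k=1$ has an $O(\log n)$-approximation \cite{vvyz}. We know of no sharp result between these two ends.

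Below we rewrite the clustering problem as one of hitting weighted balls, and PCA as one of rounding a matrix to a projection. We solve each reformulation without the constant-factor loss that earlier methods pay to meet the size constraint exactly. For fixed $\eps>0$ and $p$, this gives the following results.
\begin{itemize}
\item Clustering under any ordered loss has a deterministic polynomial-time $(3^p+\eps)$-approximation. For general candidate sets this matches the known hardness bound, which already holds for the \atk loss with any $k\le n/e$.
\item PCA under the \atk loss has a randomized polynomial-time $(1+\eps)\gamma(k/n)$-approximation for every $k$ and every subspace dimension. The function $\gamma$ is given explicitly in \eqref{eq:gamma}.
\item For each fixed rational $\nu=k/n<1$, it is NP-hard to improve the constant $\gamma(\nu)$, even for hyperplanes. So $\gamma(\nu)$ is the exact approximation threshold at that ratio.
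\end{itemize}

\section{Formulation and Interpretation}

Sorting can be removed from \eqref{eq:def} in two ways. The first is the hinge form of \cite{ot}, on which \cite{fan} is built. The second counts the losses above each level. We write $[a]_+=\max\{a,0\}$.

\begin{lemma}\label{lem:forms}
Let $\varphi(j)=w_1+\dots+w_j$, with $\varphi(0)=0$. For every $\ell\in[0,\infty)^n$,
\begin{align}
\AT(\ell)&=\min_{t\ge0}\Bigl\{t+\frac1k\sum_{i=1}^n[\ell_i-t]_+\Bigr\},\label{eq:hinge}\\
\cL_w(\ell)&=\int_0^\infty\varphi\bigl(\#\{i:\ell_i>t\}\bigr)\,dt.\label{eq:layer}
\end{align}
The minimum in \eqref{eq:hinge} is attained at $t=\ell_{[k]}$.
\end{lemma}
All proofs are in the Appendix.

\medskip\noindent{\bf Clustering as hitting balls.}
The function $\varphi$ is concave. If we replace it by a tangent line at each level in \eqref{eq:layer}, the objective charges a penalty for each ball around a data point that contains no center. This leads to the following problem.

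We are given $N$ balls. A ball $B$ has a center $x_B$, a radius $r_B>0$ and a weight $a_B\ge0$. For $c\in F$ we write $c\in B$ if $\dist(x_B,c)\le r_B$. For $S\subseteq F$ put
\[
\pen_1(S)=\sum_{B:\ \dist(x_B,S)>r_B}a_B,\qquad
\pen_3(S)=\sum_{B:\ \dist(x_B,S)>3r_B}a_B .
\]
We call the radii \emph{$h$-separated} if their distinct values split into consecutive \emph{blocks} of at most $h$ values, such that $r\ge2r'$ whenever $r$ is in a later block than $r'$.

\begin{proposition}\label{prop:balls}
Suppose that the radii are $h$-separated. Let $1\le m\le|F|$ and $\eta>0$. A deterministic algorithm finds $S\subseteq F$ with $|S|\le m$ and
\[
\pen_3(S)\le\min_{O\subseteq F,\ |O|\le m}\pen_1(O)+\eta .
\]
Its running time is polynomial in the input size, in $((N+1)(|F|+1))^h$ and in $\sum_Ba_B/\eta$.
\end{proposition}

The factor $3$ falls entirely on the radii, and the weights are arbitrary. This matters for the \atk loss. In \eqref{eq:hinge}, most points may lie just below the threshold and pay nothing. A larger stretch for those points could not be charged to what they pay in the optimum.

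\medskip\noindent{\bf Algorithm.}
We put a price $\lambda$ on opening a center and let the balls pay for it, smaller balls first. We raise $\lambda$ in small steps. At each step we repair the payments and update a set of paid-for centers, whose size drops by at most one at a time. The size therefore passes through $m$.

The obstacle is that a repair at one radius can cause a larger repair at the next. To stop this growth, each block acts as though every ball in an earlier block pays its full weight. The blocks then evolve independently. Wherever this assumption is false, a small ball has a center nearby, and that center also serves the large ball.

\medskip\noindent{\bf PCA as rounding a matrix.}
Let $q\ge1$ be the codimension of the subspace, and let $P$ be the orthogonal projection onto its complement. Then $\ell_i=x_i^\top Px_i$ is linear in $P$. So the \atk loss is convex on
\[
\mathcal P_q=\{X\in\R^{d\times d}:X=X^\top,\ 0\preceq X\preceq I,\ \tr X=q\},
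\]
and the task is to round a matrix in this set to a projection.

By \eqref{eq:hinge}, it suffices to control the hinge moments of each loss separately. Let $g$ be a standard Gaussian variable. We call a random variable $Z\ge0$ \emph{$\sigma$-dominated} if
\[
\E[Z-t]_+\le\E[\sigma g^2-t]_+\qquad\text{for all }t\ge0 .
\]
As is customary in semidefinite rounding, we treat convex programs, eigendecompositions and Gaussian sampling as exact polynomial-time operations.

\begin{proposition}\label{prop:round}
Fix $0<\eps\le1/10$ and put $\kappa=(1-3\eps)^{-2}$. Let $\cK\subseteq\mathcal P_q$ be closed and convex. There is a procedure that solves $O_\eps(1)$ minimum-norm problems, each over $\cK$ intersected with $O_\eps(1)$ half-spaces, and that succeeds whenever $\cK$ contains a projection. On success it returns $X\in\cK$ and samples, in expected polynomial time, a projection $P$ of rank $q$ such that
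\[
x^\top Px\ \text{ is }\ (\kappa\,x^\top Xx)\text{-dominated for every }x\in\R^d .
\]
\end{proposition}

Rounding with random signs in an eigenbasis, as in \cite{vvyz,dtv}, does not have this property. For $X=I/2$ in the plane and $x=(1,1)$, it gives the losses $0$ and $2$ with equal probability. The upper half of this law has mean $2$, while the upper half of $g^2$ has mean about $1.86$. Our procedure uses random subspaces and Gaussian vectors. These can fail to reach rank $q$ only when $X$ is within a constant distance of a projection, and a search of constant size handles that case.

\section{Approximation Analysis}

We now state the guarantees for the two learning problems. Throughout, $\OPT$ is the minimum of the aggregate loss over all admissible models.

\subsection{Clustering under \atk Loss}

\begin{theorem}\label{thm:cluster}
Fix an integer $p\ge1$ and $\eps>0$.
\begin{itemize}
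\item[(i)] Given a metric clustering instance and weights $w$ as in \eqref{eq:def}, a deterministic polynomial-time algorithm returns at most $m$ centers from $F$ with $\cL_w(\ell)\le(3^p+\eps)\,\OPT$.
\item[(ii)] Let $k=k(n)$ be computable in polynomial time, with $1\le k\le n/e$. It is NP-hard to approximate the minimum of $\AT(\ell)$ within a factor $3^p-\eps$.
\end{itemize}
\end{theorem}

Part (ii) is the standard reduction from maximum coverage, which we include for completeness. It uses instances in which the data points are not candidates. Part (i) holds for any $F$, including the data set itself. It also extends to unrestricted Euclidean centers, for which we do not claim that the factor is optimal.

\begin{corollary}\label{cor:euclid}
Theorem \ref{thm:cluster}(i) also holds when the data lie in $\R^d$, the centers may be placed anywhere in $\R^d$, and $d$ is part of the input.
\end{corollary}

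\subsection{Approximation Threshold of \atk-PCA}

For $0<\nu\le1$, let $z_\nu\ge0$ satisfy $\Pr(|g|>z_\nu)=\nu$, and define
\begin{equation}\label{eq:gamma}
\gamma(\nu)=\min_{t\ge0}\Bigl\{t+\frac1\nu\E[g^2-t]_+\Bigr\}
=1+\sqrt{\frac2\pi}\;\frac{z_\nu e^{-z_\nu^2/2}}{\nu}.
\end{equation}
The minimum is attained at $t=z_\nu^2$. Thus $\gamma(\nu)$ is the population \atk loss of squared Gaussian residuals at ratio $k/n=\nu$.

\begin{theorem}\label{thm:pca}
Fix $\eps>0$.
\begin{itemize}
\item[(i)] Given points in $\R^d$, any $1\le k\le n$ and any subspace dimension, a randomized algorithm runs in expected polynomial time and returns a linear subspace of that dimension with $\E\,\AT(\ell)\le(1+\eps)\,\gamma(k/n)\,\OPT$.
\item[(ii)] For every fixed rational $\nu\in(0,1)$, it is NP-hard to approximate $\OPT$ within a factor $\gamma(\nu)-\eps$ on instances with $k=\nu n$ and subspace dimension $d-1$.
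\end{itemize}
\end{theorem}

By Markov's inequality, repeating the algorithm turns (i) into a high-probability guarantee. The threshold equals $1$ for the average loss. It is about $1.86$, $4.39$ and $8.45$ at $\nu=1/2$, $1/10$ and $1/100$, and it grows like $2\ln(1/\nu)$ as $\nu\to0$. In particular, the problem has no polynomial-time approximation scheme at any fixed rational ratio below one, unless $\mathrm P=\mathrm{NP}$.

Proposition \ref{prop:round} also applies to power losses.

\begin{corollary}\label{cor:lp}
Fix $p\ge2$ and $\eps>0$. For every subspace dimension, the minimum of $(\sum_i\dist(x_i,V)^p)^{1/p}$ over linear subspaces $V$ has a randomized polynomial-time approximation with factor $(1+\eps)(\E|g|^p)^{1/p}$.
\end{corollary}

This removes the extra factor $\sqrt{2-1/q}$ in \cite{dtv}, and it matches the hardness result of \cite{grsw}.

\section{Related Works}

The \atk loss was introduced for supervised learning in \cite{fan}, and rank-based losses are surveyed in \cite{survey}. Woodruff and Yasuda \cite{wy} study subspace embeddings for it.

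For ordered median clustering, the first constant factors were $38+\eps$ \cite{bss} and $18+\eps$ \cite{cs18}. The closest earlier result is the factor $5+\eps$ of Chakrabarty and Swamy \cite{cs19}, who combine two solutions with too few and too many centers. Our enumeration of a linear surrogate for the ordered loss follows \cite{aouad,bss,cs18,cs19}. Dai, Li and Peng \cite{dlp} obtain tight factors for the \atk loss at fixed $k/n$, in time exponential in the number of centers. For the average loss, factors better than ours are known: $2+\eps$ for $p=1$ \cite{cglss}, and $(3^p+1)/2+\eps$ in general \cite{byrka26}. By Theorem \ref{thm:cluster}(ii), these cannot extend to $k\le n/e$ unless $\mathrm P=\mathrm{NP}$.

Our clustering algorithm belongs to the primal--dual family of Jain and Vazirani \cite{jv}. Archer, Rajagopalan and Shmoys \cite{ars} used continuity in the price to reach exactly $m$ centers in exponential time. Ahmadian, Norouzi-Fard, Svensson and Ward \cite{answ} made this approach polynomial for the average loss. We take two ideas from them: repairing dual variables in order of scale, and changing an independent set one vertex at a time. They also use separation of scales to limit the repairs. What we add is a dual on balls with mutually independent blocks, which keeps the stretch at $3$ for every ball.

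For subspace approximation, the convex relaxation and the grouping of eigenvectors into bins come from \cite{vvyz,dtv}. Our bounded search is an energy-increment argument in the style of \cite{fk}. The reduction in Theorem \ref{thm:pca}(ii) and its decoding step follow \cite{grsw,brs}. The part specific to the \atk loss is the soundness calculation with truncated losses.

\section{Discussion}

We have determined the best polynomial-time factor for \atk clustering with general candidate sets and $k\le n/e$, and hence for the ordered median problem as a whole. We have also determined it for \atk-PCA at each fixed rational ratio $k/n$.

Several cases are not settled here. We do not determine the best clustering factor for $k>n/e$. When the centers are chosen among the data points, our upper bound for $p=1$ is $3+\eps$, while the lower bound inherited from the maximum loss is $2$. For PCA with $k=o(n)$, we do not prove a hardness bound that matches $\gamma(k/n)$. Finally, both algorithms depend heavily on $\eps$, and we report no experiments. Practical methods with the same guarantees would be valuable.

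\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:forms}}

For $t\ge0$ we have $\sum_{j\le k}\ell_{[j]}\le kt+\sum_i[\ell_i-t]_+$, with equality at $t=\ell_{[k]}$. This proves \eqref{eq:hinge}. For \eqref{eq:layer}, write $\ell_{[j]}=\int_0^\infty\mathbf 1\{\ell_{[j]}>t\}\,dt$, multiply by $w_j$ and sum over $j$. \qed

\subsection{Proof of Proposition \ref{prop:balls}}

A ball that contains no candidate contributes $a_B$ to $\pen_1(O)$ and at most $a_B$ to $\pen_3(S)$. We discard such balls and assume that some ball remains.

For a block $j$ and a candidate $c$, let $A_j(c)$ be the total weight of the balls that contain $c$ and lie in blocks before $j$. This number depends only on the input. Given a price $\lambda\ge0$, payments $\alpha=(\alpha_B)$ and a radius $r$ in block $j$, define
\[
\load(c,r)=\sum_{B\ni c,\ r_B\le r}\alpha_B,\qquad
\res(c,r)=[\lambda-A_j(c)]_+-\sum_{\substack{B\ni c,\ r_B\le r\\ B\text{ in block }j}}\alpha_B .
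\]
A ball is \emph{full} if $\alpha_B=a_B$. We call $\alpha$ \emph{admissible at $\lambda$} if the following hold:
\begin{itemize}
\item $0\le\alpha_B\le a_B$ for all $B$, and $\res(c,r)\ge0$ for all pairs $(c,r)$;
\item every ball $B$ that is not full contains a candidate $c$ with $\res(c,r_B)=0$.
\end{itemize}

A pair $(c,r)$ is \emph{tight} if $\load(c,r)=\lambda$. Two distinct pairs $(c,r)$ and $(c',r')$ \emph{conflict} if $\dist(c,c')\le2\min\{r,r'\}$. This relation does not depend on $\alpha$ or $\lambda$. A set $I$ of pairs is \emph{independent} if no two of its members conflict. It \emph{covers} a set $T$ if every pair in $T$ belongs to $I$ or conflicts with a member of $I$. We write $S(I)$ for the set of candidates that appear in $I$.

\begin{lemma}\label{lem:serve}
Let $\alpha$ be admissible at $\lambda$.
\begin{itemize}
\item[(a)] Every pair has $\load(c,r)\le\lambda$.
\item[(b)] If $I$ covers the tight pairs, then $\dist(x_B,S(I))\le3r_B$ for every ball $B$ that is not full.
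\end{itemize}
\end{lemma}

\begin{proof}
(a) The balls of block $j$ that contain $c$ pay in total at most
\[
\min\{A_{j+1}(c)-A_j(c),\,[\lambda-A_j(c)]_+\}=\min\{\lambda,A_{j+1}(c)\}-\min\{\lambda,A_j(c)\}.
\]
These bounds telescope to at most $\lambda$.

(b) We use induction on the block $j$ of $B$. Choose $c\in B$ with $\res(c,r_B)=0$. Suppose first that some ball $B'\ni c$ in an earlier block is not full. By induction and the separation of blocks,
\[
\dist(x_B,S(I))\le r_B+r_{B'}+3r_{B'}\le3r_B .
\]
Otherwise all balls through $c$ in earlier blocks are full. Then $\load(c,r_B)=A_j(c)+[\lambda-A_j(c)]_+\ge\lambda$, so $(c,r_B)$ is tight by (a). Since $I$ covers this pair, $\dist(c,S(I))\le2r_B$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:repair}
Put $M=(N+1)(|F|+1)$. Given $\alpha$ admissible at $\lambda$ and a step $\sigma>0$, one can compute in polynomial time a vector $\alpha'$ that is admissible at $\lambda+\sigma$ and satisfies $\|\alpha'-\alpha\|_1\le N(M^h-1)\sigma$.
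\end{lemma}

\begin{proof}
Admissibility is a separate condition on each block. Fix a block $j$ and process its radii in increasing order. The \emph{capacity} of $c$ at radius $r$ is $[\lambda-A_j(c)]_+$ minus the payments of the balls through $c$ in block $j$ that have radius less than $r$. Suppose that, when we reach $r$, every new capacity is nonnegative and differs from the old one by at most $\Delta$. At the first radius this holds with $\Delta=\sigma$.

First visit each candidate. If the balls of radius $r$ through it exceed its new capacity, lower their payments until equality holds. The old payments were feasible, so each excess is at most $\Delta$. The total decrease is thus at most $|F|\Delta$.

Next visit each ball of radius $r$, and raise its payment as far as its weight and the capacities allow. Residuals do not increase in this phase. So afterwards each of these balls is full or contains a candidate with zero residual.

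A ball that was full under $\alpha$ rises by at most what it lost, which is at most $|F|\Delta$. Any other ball contains a candidate whose old residual was zero. That residual is at most $\Delta+|F|\Delta$ when the raising phase starts, so the ball rises by at most this amount. The total change at radius $r$ is therefore at most
\[
|F|\Delta+N(|F|+1)\Delta=(M-1)\Delta .
\]
Hence the hypothesis holds at the next radius with $M\Delta$ in place of $\Delta$. Summing over at most $h$ radii gives $(M^h-1)\sigma$ for the block, and there are at most $N$ blocks.
\end{proof}

\noindent{\bf The algorithm.}
Put $\sigma=\eta/(mNM^h)$. Start with $\lambda=0$ and $\alpha=0$, which is admissible and makes every pair tight. Let $I$ be a maximal independent set of pairs. If $|I|\le m$, return $S(I)$; Lemma \ref{lem:serve}(b) gives $\pen_3(S(I))=0$.

Otherwise we proceed in rounds. At the start of a round, $I$ is an independent set of tight pairs with $|I|>m$. Compute $\alpha'$ at $\lambda'=\lambda+\sigma$ by Lemma \ref{lem:repair}, and let $T'$ be its set of tight pairs. To \emph{complete} $I$ means to add uncovered pairs of $T'$, one at a time, until $I$ covers $T'$. This preserves independence.

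Complete $I$. Then, as long as $I$ has a member outside $T'$, delete one such member and complete $I$ again. If $|I|\le m$ after some completion, stop and return $S(I)$. If this never happens, the round ends with $I\subseteq T'$ and $|I|>m$, and the next round starts from $(\lambda',\alpha')$.

No pair is tight once the price exceeds $\sum_Ba_B$. So the algorithm stops within $1+\sum_Ba_B/\sigma$ rounds. Pairs with the same candidate conflict, so each round has at most $|F|$ deletions. Payments are updated by additions, subtractions and comparisons only, so their bit lengths stay polynomial.

\medskip\noindent{\bf The guarantee.}
A deletion followed by a completion lowers $|I|$ by at most one. Hence $|I|=m$ when the algorithm stops in a round. Each member of $I$ is tight for $(\lambda,\alpha)$ or for $(\lambda',\alpha')$. By Lemma \ref{lem:repair}, its load under $\alpha'$ is at least $\lambda'-NM^h\sigma=\lambda'-\eta/m$.

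No ball is counted in the loads of two members $(c,r)$ and $(c',r')$ of $I$. Indeed, such a ball $B$ would give $\dist(c,c')\le2r_B\le2\min\{r,r'\}$. With $S=S(I)$, the balls that contain a point of $S$ therefore pay at least $m\lambda'-\eta$ in total. The balls counted in $\pen_3(S)$ contain no point of $S$, and they are full by Lemma \ref{lem:serve}(b). Thus
\[
\pen_3(S)\le\sum_B\alpha'_B-m\lambda'+\eta .
\]
Now let $|O|\le m$. By Lemma \ref{lem:serve}(a), the balls that contain a point of $O$ pay at most $m\lambda'$. The other balls pay at most $\pen_1(O)$. Hence $\sum_B\alpha'_B-m\lambda'\le\pen_1(O)$, which finishes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:cluster} and Corollary \ref{cor:euclid}}

\noindent{\bf Proof of part (i).}
Let $\eps\in(0,1)$ be rational and put $\beta=1+\eps$. We prove the factor $3^p\beta^{p+4}$, which suffices after rescaling $\eps$.

Let $O$ be an optimal solution and put $o_i=\dist(x_i,O)$. The optimum is zero exactly when the data occupy at most $m$ locations, all of them candidates, and we check this directly. Otherwise we try all $n|F|$ possible values of $\max_io_i$. We rescale so that $\max_io_i=1$ and $w_1=1$, which gives $\OPT\ge1$. The algorithm enumerates all the choices below and returns the best solution found.

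\emph{Step 1: separated radii.}
Put $G=\lceil\log_\beta2\rceil$ and $h=\lceil2^pG/\eps\rceil$. For a shift $u\in\{0,\dots,h-1\}$, call $\beta^j$ \emph{allowed} if $(j-u)\bmod h\notin\{1,\dots,G-1\}$. The allowed numbers are $h$-separated because $\beta^G\ge2$.

Let $r_1<\dots<r_s$ list the allowed numbers from the first that is at least $\eps/n$ to the first that is at least $1$. Then $s=O_\eps(1+\log n)$ and $r_s\le\beta^G\le2\beta\le4$. Let $\hat o_i$ be the smallest $r_l$ with $r_l\ge o_i$, and put $o_i'=\max\{o_i,\eps/n\}$.

We always have $\hat o_i\le2\beta o_i'$. We have $\hat o_i\le\beta o_i'$ for all but at most $G$ shifts. Rounding preserves the order of the $o_i$, so the average of $\cL_w(\hat o^{\,p})$ over all shifts is at most
\[
\beta^p\Bigl(1+\frac{2^pG}{h}\Bigr)\sum_jw_j\Bigl(o_{[j]}^p+\frac\eps n\Bigr)\le\beta^{p+2}\,\OPT .
\]
Fix a shift that meets this bound. Put $n_l=\#\{i:o_i>r_l\}$, and put $D_l=r_{l+1}^p-r_l^p$ for $l<s$. Then $n_1\ge\dots\ge n_{s-1}\ge1$ and $n_s=0$. By \eqref{eq:layer},
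\begin{equation}\label{eq:rounded}
\varphi(n)r_1^p+\sum_{l<s}D_l\,\varphi(n_l)=\cL_w(\hat o^{\,p})\le\beta^{p+2}\,\OPT .
\end{equation}

\emph{Step 2: tangent lines.}
For $l<s$, let $k_l$ be the smallest member of $\{\min\{n,\lfloor\beta^j\rfloor\}:j\ge0\}$ that is at least $n_l$. Then $n_l\le k_l\le\beta n_l$. The sequence $(k_l)$ is monotone, and both its length and its number of possible values are $O_\eps(1+\log n)$. There are only polynomially many such sequences, so we may assume that it is known. Since $\varphi$ is concave and $\varphi(0)=0$, every integer $0\le y\le n$ satisfies
\begin{equation}\label{eq:tangent}
\varphi(y)\le\varphi(k_l)+w_{k_l}(y-k_l)\le\beta\varphi(n_l)+w_{k_l}(y-n_l).
\end{equation}

\emph{Step 3: the balls.}
Around each data point place a ball of radius $r_l$ and weight $D_lw_{k_l}$ for every $l<s$. Also place one of radius $r_s$ and weight $4^pn+1$. Then
\[
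\pen_1(O)=\sum_{l<s}D_lw_{k_l}n_l\le4^pn .
\]
Apply Proposition \ref{prop:balls} with $\eta=\eps$. This takes polynomial time, since $h$ is a constant and the total weight is $O(4^pn^2)$. Let $S$ be the output and put $y_l=\#\{i:\dist(x_i,S)>3r_l\}$. As $\pen_3(S)<4^pn+1$, we have $y_s=0$. The guarantee then reads
\[
\sum_{l<s}D_lw_{k_l}(y_l-n_l)\le\eps .
\]
Let $\ell$ be the loss vector of $S$. Using \eqref{eq:layer}, \eqref{eq:tangent} and \eqref{eq:rounded} in turn, we get
\[
3^{-p}\cL_w(\ell)\le\varphi(n)r_1^p+\sum_{l<s}D_l\,\varphi(y_l)\le\beta^{p+3}\,\OPT+\eps\le\beta^{p+4}\,\OPT .
\]
This proves part (i). \qed

\medskip\noindent{\bf Proof of part (ii).}
For every $\delta>0$, it is NP-hard to distinguish the following two cases for a set system on $n$ elements \cite{feige}: some $m$ sets cover all elements, or any $m$ sets leave at least $(1/e-\delta)n$ elements uncovered.

Take the elements as data and the sets as candidates. An element is at distance $1$ from the sets that contain it and at distance $3$ from the others. All remaining distances equal $2$. This is a metric. In the first case $\OPT=1$. In the second, $\OPT\ge3^p(1-e\delta)$ because $k\le n/e$. Taking $\delta$ small proves the claim. \qed

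\medskip\noindent{\bf Proof of Corollary \ref{cor:euclid}.}
We build a candidate set by a greedy argument in the style of \cite{bc}. Put $\theta=\eps/(1+\eps)$. Let $F$ consist of all points that can be reached from a data point by at most $\eps^{-2}$ moves of the form $c\mapsto c+\theta(x_i-c)$. This set has polynomial size. It suffices to show that for each $c^*\in\R^d$, some $c\in F$ satisfies $\|x_i-c\|\le(1+\eps)\|x_i-c^*\|$ for all $i$.

Start at the data point nearest to $c^*$, at distance $\rho$; we may assume that $\rho>0$. If the inequality fails for $x_i$, then
\[
\langle c^*-c,\,x_i-c\rangle\ge\|x_i-c\|^2-\|x_i-c^*\|\,\|x_i-c\|\ge\theta\|x_i-c\|^2 .
\]
So the move toward $x_i$ lowers $\|c-c^*\|^2$ by at least $\theta^2\|x_i-c\|^2\ge\eps^2\rho^2$. This can happen at most $\eps^{-2}$ times. \qed

\subsection{Proof of Proposition \ref{prop:round}}

Domination is preserved if we decrease $Z$, increase $\sigma$, or multiply both by the same positive constant. We need four further properties.

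\begin{lemma}\label{lem:dom}
\begin{itemize}
\item[(a)] If each $Z_j$ is $\sigma_j$-dominated, then $\sum_jZ_j$ is $(\sum_j\sigma_j)$-dominated, whatever the joint law.
\item[(b)] If $Z$ is $\sigma$-dominated and $\Pr(A)\ge1-\eps$, then $Z$ conditioned on $A$ is $\sigma/(1-\eps)$-dominated.
\item[(c)] If $Q$ projects onto a uniformly random $j$-dimensional subspace of $\R^D$, then $x^\top Qx$ is $(j\|x\|^2/D)$-dominated.
\item[(d)] For real $a$ and $b$, the variable $(a+bg)^2$ is $(a^2+b^2)$-dominated.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $\sigma=\sum_j\sigma_j>0$. Take expectations in $[\sum_jZ_j-t]_+\le\sum_j[Z_j-t\sigma_j/\sigma]_+$.

(b) The conditional hinge moment is at most $(1-\eps)^{-1}\E[\sigma g^2-t]_+\le\E[\sigma g^2/(1-\eps)-t]_+$.

(c) By (a), it suffices to treat $\langle x,v\rangle^2$ for $v$ uniform on the unit sphere. Multiply it by an independent variable with the law $\chi^2_D/D$, which has mean one. The product has the law of $\|x\|^2g^2/D$, and Jensen's inequality applies.

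(d) Normalize so that $a^2+b^2=1$. The case $a=0$ is trivial, and the case $b=0$ is Jensen's inequality. Otherwise let $f_1$ and $f_0$ be the densities of $(a+bg)^2$ and $g^2$. For $y>0$,
\[
\frac{f_1(y)}{f_0(y)}=C\exp\Bigl(-\frac{a^2y}{2b^2}\Bigr)\cosh\Bigl(\frac{a\sqrt y}{b^2}\Bigr)
\]
with a constant $C>0$. This ratio tends to zero at infinity. It is log-concave, because $\tanh(z)/z$ decreases on $z>0$. So $f_1\ge f_0$ on a bounded nondegenerate interval, and $f_1\le f_0$ outside it.

Let $L$ be the affine function that agrees with $[y-t]_+$ at the two ends of this interval. By convexity, $([y-t]_+-L(y))(f_1(y)-f_0(y))\le0$ for all $y>0$. The two densities have equal mass and equal mean, so $\int L(f_1-f_0)=0$. Integrating gives the claim.
\end{proof}

\noindent{\bf Parameters.}
Put $\beta=1+\eps$. Choose an integer $J\ge2$ so large that $\delta=\beta^{-J}$ and $\Psi=2J/\eps$ satisfy
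\[
\delta\le\eps^3/2,\qquad\sqrt{2\delta}\,\Psi\le\eps/2 .
\]
Set $u=2\Psi/\delta$ and $\eta=\eps/(4u^2)$. All these numbers depend only on $\eps$.

Let $X\in\mathcal P_q$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$. Define
\[
\psi(X)=q-\|X\|_F^2=\sum_i\lambda_i(1-\lambda_i)\ge0 .
\]
Split the indices into $\Lo=\{i:\lambda_i\le\delta\}$, $\Hi=\{i:\lambda_i\ge1-\delta\}$ and the remaining set $\Md$. The \emph{mass} of an index set is the sum of its eigenvalues. Let $\tau$ be the mass of $\Lo$.

\medskip\noindent{\bf Building blocks.}
A \emph{piece} on an index set $U$ is a random projection $Q$ of fixed rank, with range in $\mathrm{span}\{e_i:i\in U\}$, such that $x^\top Qx$ is $(\kappa\sum_{i\in U}\lambda_i\langle x,e_i\rangle^2)$-dominated for all $x$.

Pieces on disjoint index sets add up to a projection. If their total rank is at least $q$, we restrict the sum to a $q$-dimensional subspace of its range. By Lemma \ref{lem:dom}(a), the result has the property in the proposition. We use three kinds of pieces.
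\begin{enumerate}
\item If $\lambda_i\ge1/\kappa$, then $e_ie_i^\top$ is a piece on $\{i\}$.
\item For $2\le j<J$, let $U_j=\{i:\beta^{-j-1}<\lambda_i\le\beta^{-j}\}$. A uniformly random subspace of dimension $\lfloor\beta^{1-j}|U_j|\rfloor$ gives a piece on $U_j$, by Lemma \ref{lem:dom}(c) and $\beta^2\le\kappa$.
\item A \emph{bin} is an index set of mass in $[1-2\eps,1]$ with at most one index outside $\Lo$, called its \emph{leader}. Each bin carries a piece of rank one.
\end{enumerate}

To verify the third kind, let $U$ be a bin and put $v=\sum_{i\in U}\sqrt{\lambda_i}\,\xi_ie_i$. Here $\xi_i=1$ for the leader, and the other $\xi_i$ are independent standard Gaussians. By Lemma \ref{lem:dom}(d), $\langle x,v\rangle^2$ is $(\sum_{i\in U}\lambda_i\langle x,e_i\rangle^2)$-dominated. The variable $\|v\|^2$ has mean at least $1-2\eps$ and variance at most $2\delta$. By Chebyshev's inequality, $\|v\|^2\ge1-3\eps$ with probability at least $1-\eps$. We resample until this event holds. Then $vv^\top/\|v\|^2$ is a piece by Lemma \ref{lem:dom}(b).

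We \emph{fill} a bin by adding unused indices of $\Lo$ until its mass is at least $1-2\eps$. If any index is added, the final mass is less than $1-\eps$.

\medskip\noindent{\bf First construction.}
Take a piece of the first kind for each $\lambda_i>\beta^{-2}$, and a piece of the second kind on each $U_j$. Then fill as many leaderless bins as possible.

Let $T$ be the mass of $\{i:\lambda_i\le\beta^{-2}\}$, and let $n_0$ be the number of other indices, so that $n_0\ge q-T$. The rank on $U_j$ is at least $\beta$ times its mass, minus one. The number of bins is at least $\tau/(1-\eps)-1\ge\beta\tau-1$. The total rank is therefore at least $q+\eps T-J$.

Suppose that this construction does not reach rank $q$. Then $T<J/\eps$ and $n_0<q$. Consequently,
\begin{equation}\label{eq:small}
\psi(X)\le T+\bigl(n_0-(q-T)\bigr)\le2T<\Psi,\qquad|\Md|\le u .
\end{equation}
The last bound holds because each index of $\Md$ contributes at least $\delta/2$ to $\psi(X)$.

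\medskip\noindent{\bf Second construction.}
Take a piece of the first kind for each $i\in\Hi$. If $q'=q-|\Hi|$ is positive, start $q'$ bins whose leaders are the indices of $\Md$ with the largest eigenvalues. Some bins have no leader if $|\Md|<q'$. Let $\mu_1,\dots,\mu_{q'}$ be the eigenvalues of the leaders, with zero for a missing leader. Fill the bins in turn.

Suppose that this construction does not reach rank $q$. Then $q'\ge1$ and $\Lo$ has been used up. Each bin with $\mu_j<1-2\eps$ has received mass less than $1-\eps-\mu_j$, and there is at least one such bin. The other bins have received nothing. Hence
\begin{equation}\label{eq:fail}
\tau<\sum_{j=1}^{q'}(1-\mu_j)-\eps .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $X$ have minimum Frobenius norm in a closed convex subset of $\mathcal P_q$ that contains a projection $P^*$. If both constructions fail for $X$, then $|e_a^\top(P^*-X)e_b|\ge\eta$ for some $a,b\in\Md$.
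\end{lemma}

\begin{proof}
Suppose not. We write matrices in the basis $(e_i)$ and denote principal submatrices by subscripts. Put $E=P^*-X$. Minimality of $X$ gives $\langle X,E\rangle\ge0$. Since $\|P^*\|_F^2=q$ and $\tr E=0$, it follows that
\[
\|E\|_F^2\le\psi(X),\qquad\sum_i(1-\lambda_i)E_{ii}\le0 .
\]
For $i\notin\Md$ we have $\min\{\lambda_i,1-\lambda_i\}^2\le2\delta\lambda_i(1-\lambda_i)$. The Cauchy--Schwarz inequality and \eqref{eq:small} now give
\begin{equation}\label{eq:low}
\tr P^*_{\Lo}-\tau=\sum_{i\in\Lo}E_{ii}
\le\sum_{i\in\Lo}\lambda_iE_{ii}-\sum_{i\in\Hi\cup\Md}(1-\lambda_i)E_{ii}
\le\sqrt{2\delta}\,\Psi+u\eta .
\end{equation}

The range of $P^*$ has a subspace of dimension $q'=q-|\Hi|$ that is orthogonal to every $e_i$ with $i\in\Hi$. Let $Q\preceq P^*$ be the projection onto it. Then $q'=\tr Q_{\Md}+\tr Q_{\Lo}$ and $\tr Q_{\Lo}\le\tr P^*_{\Lo}$.

The matrix $Q_{\Md}$ has rank at most $q'$ and satisfies $Q_{\Md}\preceq P^*_{\Md}$. So its trace is at most the sum of the $q'$ largest eigenvalues of $P^*_{\Md}$, padded with zeros if necessary. The operator norm of $E_{\Md}$ is at most $u\eta$. By Weyl's inequality, this sum is at most $\sum_j\mu_j+u^2\eta$. Together with \eqref{eq:low}, we obtain
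\[
q'\le\sum_j\mu_j+\tau+\sqrt{2\delta}\,\Psi+2u^2\eta\le\sum_j\mu_j+\tau+\eps .
\]
This contradicts \eqref{eq:fail}.
\end{proof}

\noindent{\bf The search.}
We explore a tree of convex sets with root $\cK$. At a nonempty node, compute its element $X$ of minimum Frobenius norm and try both constructions. Whether they reach rank $q$ is determined by the eigenvalues of $X$. If one does, stop with success. Otherwise create a child for each $a,b\in\Md$ and each sign, by intersecting the node with
\[
\{Y:\pm\,e_a^\top(Y-X)e_b\ge\eta\}.
\]
By \eqref{eq:small}, such a node has $\psi(X)<\Psi$ and at most $2u^2$ children.

The minimum-norm element $X'$ of a child lies in the parent. So $\|X'\|_F^2\ge\|X\|_F^2+\|X'-X\|_F^2$, which gives $\psi(X')\le\psi(X)-\eta^2$. The tree therefore has depth at most $1+\Psi/\eta^2$ and size $O_\eps(1)$.

Finally, suppose that $\cK$ contains a projection $P^*$. By Lemma \ref{lem:cut}, every unsuccessful node that contains $P^*$ has a child that contains $P^*$. Since the tree is finite, some node succeeds. \qed

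\subsection{Proofs of Theorem \ref{thm:pca} and Corollary \ref{cor:lp}}

\noindent{\bf Proof of part (i).}
Write $f(X)=\AT((x_i^\top Xx_i)_i)$, and let $V_0$ be the minimum of $f$ over $\mathcal P_q$. The $q$-th largest eigenvalue of any $X\in\mathcal P_q$ is at least $1/d$. So the projection $P$ onto the top $q$ eigenvectors satisfies $P\preceq dX$, and $V_0\le\OPT\le dV_0$.

Apply Proposition \ref{prop:round} to $\cK=\{X\in\mathcal P_q:f(X)\le(1+\eps)^jV_0\}$ for $j=0,1,\dots$ until it succeeds. This takes $O_\eps(1+\log d)$ calls and yields $X$ with $f(X)\le(1+\eps)\OPT$.

Let $\ell$ be the loss vector of the sampled projection. Put $\sigma_i=x_i^\top Xx_i$, $t=\sigma_{[k]}$ and $\nu=k/n$. Since $\sigma_i\le t+[\sigma_i-t]_+$, domination gives
\[
\E[\ell_i-\kappa tz_\nu^2]_+\le\kappa\,\E[\sigma_ig^2-tz_\nu^2]_+\le\kappa t\,\E[g^2-z_\nu^2]_++\kappa[\sigma_i-t]_+ .
\]
Now use \eqref{eq:hinge} with the threshold $\kappa tz_\nu^2$. As $\gamma(\nu)\ge1$,
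\[
\E\,\AT(\ell)\le\kappa\Bigl(\gamma(\nu)\,t+\frac1k\sum_i[\sigma_i-t]_+\Bigr)\le\kappa\,\gamma(\nu)f(X).
\]
Rescaling $\eps$ finishes the proof. \qed

\medskip\noindent{\bf Proof of Corollary \ref{cor:lp}.}
Run the same algorithm with $f(X)=(\sum_i(x_i^\top Xx_i)^{p/2})^{2/p}$, which is convex, monotone and homogeneous. On $[0,\infty)$, the function $y^{p/2}$ is a nonnegative mixture of the functions $[y-t]_+$ with $t\ge0$. Hence $\E\,\ell_i^{p/2}\le(\kappa\sigma_i)^{p/2}\,\E|g|^p$. Sum over $i$, take $p$-th roots and apply Jensen's inequality. \qed

\medskip
For part (ii) we use Smooth Label Cover. An instance consists of a regular graph $(V,E)$ and, for each edge $e$ and each endpoint $v$ of $e$, a map $\pi_{e,v}:[R]\to[R']$. A labeling $A:V\to[R]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(A(u))=\pi_{e,v}(A(v))$.

\begin{lemma}[\cite{grsw}; see also \cite{brs}]\label{lem:slc}
For each $\zeta>0$ there is an integer $D$ such that, for each $\sigma>0$, there are integers $R,R'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$ of them. This holds for instances such that:
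\begin{itemize}
\item every fiber of every map $\pi_{e,v}$ has at most $D$ elements;
\item for each vertex $v$ and labels $i\ne i'$, at most a fraction $\sigma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;
\item for each $\theta>0$, every set of at least $\theta|V|$ vertices spans at least $\theta^2|E|/2$ edges.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of part (ii).}
Fix a small $\theta\in(0,1)$. Apply Lemma \ref{lem:slc} with $\zeta=\theta^{12}/1024$, and then with $\sigma=\zeta/D^4$.

Let $\mathcal H$ be the space of all $y=(y_v)_{v\in V}$, with $y_v\in\R^R$, that satisfy
\begin{equation}\label{eq:consistent}
\sum_{i\in\pi_{e,u}^{-1}(j)}y_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}y_v(i)\qquad\text{for all }e=\{u,v\}\in E,\ j\in[R'].
\end{equation}
Give $\mathcal H$ the Euclidean norm $\|y\|^2=|V|^{-1}\sum_v\|y_v\|_2^2$. For each $v\in V$ and $s\in\{\pm1\}^R$, take the data point in $\mathcal H$ that represents the functional $y\mapsto\langle y_v,s\rangle$. Repeat all points equally often, so that $k=\nu n$ is an integer.

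The hyperplane with unit normal $y$ has the losses $\langle y_v,s\rangle^2$, and their mean is $1$. The instance has polynomial size, because $R$ is a constant. We write the points in an orthonormal basis of $\mathcal H$ to polynomially many bits. This changes every loss by $o(1)$, which does not affect the argument.

\emph{Completeness.}
If $A$ satisfies all edges, let $y_v$ be the indicator vector of $A(v)$. Then $y$ is a unit vector in $\mathcal H$, and all its losses equal $1$. So $\OPT\le1$. In particular, an instance with $\mathcal H=\{0\}$ can be rejected at once.

\emph{Few vertices have a large coordinate.}
Suppose from now on that every labeling satisfies less than a fraction $\zeta$ of the edges. Let $y\in\mathcal H$ be a unit vector, and put
\[
V'=\{v:\|y_v\|_2^2\le1/\theta,\ \|y_v\|_\infty\ge\theta^2\}.
\]
We claim that $|V'|<\theta|V|$. Suppose otherwise. For $v\in V'$ define
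\[
L_v=\{i:|y_v(i)|\ge\theta^2/4\},\qquad L_v'=\{i:|y_v(i)|\ge\theta^2/(4D)\}.
\]
Then $1\le|L_v|\le16\theta^{-5}$ and $|L'_v|\le16D^2\theta^{-5}$.

Call an edge $e$ inside $V'$ \emph{clean} if $\pi_{e,v}$ is injective on $L'_v$ for both of its endpoints $v$. By a union bound over pairs of labels, at most $\sigma(16D^2\theta^{-5})^2|E|=\theta^2|E|/4$ edges inside $V'$ are not clean. So at least $\theta^2|E|/4$ edges are clean.

Let $e=\{u,v\}$ be clean. Choose $i$ with $|y_u(i)|\ge\theta^2$, and put $j=\pi_{e,u}(i)$. The other labels in this fiber lie outside $L'_u$. So the left side of \eqref{eq:consistent} has absolute value at least $3\theta^2/4$. On the right side, at most one label lies in $L'_v$, and the others contribute at most $\theta^2/4$ in absolute value. Hence some $i'\in L_v$ has $\pi_{e,v}(i')=j$.

Now label each $v\in V'$ by an independent uniform element of $L_v$, and label the other vertices arbitrarily. Each clean edge is satisfied with probability at least $\theta^{10}/256$. The expected satisfied fraction is therefore at least $\zeta$. This contradiction proves the claim.

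\emph{Soundness.}
Write $\gamma=\gamma(\nu)$, and let $\ell$ be the loss vector of $y$. We show that $\AT(\ell)\ge(1-5\theta/\nu)\gamma$. Put $t=\ell_{[k]}$. We may assume that $t\le\gamma$, since $\AT(\ell)\ge t$. The mean loss is $1$, so \eqref{eq:hinge} gives
\begin{equation}\label{eq:trunc}
\AT(\ell)=t+\frac1\nu\Bigl(1-\E_{v,s}\min\{\langle y_v,s\rangle^2,t\}\Bigr),
\end{equation}
where $v$ and $s$ are uniform. We bound $\E_s\min\{\langle y_v,s\rangle^2,t\}$ in three cases.
\begin{itemize}
\item If $v\in V'$ or $\|y_v\|_2^2>1/\theta$, we use the bound $t$. Such vertices make up a fraction at most $2\theta$.
\item If $\|y_v\|_2<\theta$, we use the bound $\theta^2$.
\item Every other vertex has $\|y_v\|_\infty\le\theta\|y_v\|_2$. By the Berry--Esseen theorem, the distribution functions of $\langle y_v,s\rangle$ and $\|y_v\|_2\,g$ differ by at most $\theta$. Integrating the tails of their squares over $[0,t]$ gives the bound $\E\min\{\|y_v\|_2^2g^2,t\}+2\theta t$.
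\end{itemize}
The function $a\mapsto\E\min\{ag^2,t\}$ is nonnegative and concave, and $\E_v\|y_v\|_2^2=1$. Therefore
\[
\E_{v,s}\min\{\langle y_v,s\rangle^2,t\}\le\E\min\{g^2,t\}+4\theta t+\theta^2\le\E\min\{g^2,t\}+5\theta\gamma .
\]
Substituting into \eqref{eq:trunc} and using \eqref{eq:gamma}, we obtain
\[
\AT(\ell)\ge t+\frac1\nu\E[g^2-t]_+-\frac{5\theta\gamma}\nu\ge\Bigl(1-\frac{5\theta}\nu\Bigr)\gamma .
\]
So it is NP-hard to distinguish $\OPT\le1$ from $\OPT\ge(1-5\theta/\nu)\gamma(\nu)$, up to the $o(1)$ rounding error. Taking $\theta$ small proves part (ii). \qed

\end{document}
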